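# CORRELATED AGREEMENT IMPLIES MUTUAL CORRELATED AGREEMENT FOR REED–SOLOMON CODES, UP TO POLYNOMIAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a Reed–Solomon code of length $n$ and rate $\rho$, on any domain in any finite field of size $q$, and let $\delta=1-\rho-\eta$ be a radius below capacity. Suppose that the plain correlated agreement error of $C$ is at most $P/q$, with $P\ge n$, at all radii up to $\delta+s/n$, where $s=O(\eta^{-1}\log P)$ is explicit and assumed smaller than $\eta n$. We prove that the mutual correlated agreement error of $C$ at radius $\delta$ is at most $4nP^3/(\eta q)$. Over large enough fields it is at most $2(L/\eta)^2P/q$, where $L$ is the list size. Thus, up to these losses, the sparse mutual layer is not a separate obstruction for Reed–Solomon codes. The implication is false for general linear codes. At every rate we construct codes, MDS over exponentially large fields, that have bounded lists and correlated agreement error $O(n/q)$ up to any fixed gap from capacity, yet lose mutual correlated agreement just beyond the Johnson radius. Over binary fields of polynomial size their mutual error there is $1$.

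## 1. Introduction and main result

Correlated agreement (CA) says that if many points of a line $f_1+\gamma f_2$ are close to a code, then $f_1$ and $f_2$ agree with codewords on *some* large common set. Mutual correlated agreement (MCA), introduced for WHIR [ACFY25], says that for almost every slope this happens on *every* large set where the combination agrees with a codeword. The MCA threshold of Reed–Solomon codes is one of the challenges of the Proximity Prize [ABF26].

Below half the minimum distance the two notions essentially coincide [ACFY25, Cho26a]. Beyond it, Chojecki [Cho26a, Thm. 7.2] showed that
$$\varepsilon_{\rm mca}(C,\delta)=\max\big(\varepsilon_{\rm ca}(C,\delta),\ \sigma_C(\delta)/q\big),$$
where the sparse layer $\sigma_C$ counts bad slopes of pairs that are already close to the code. The definition of CA places no condition on such pairs. Accordingly, [Cho26a] leaves two problems: bound the sparse layer (Problem 8.4 there), and bound the plain error (Problem 8.5). We reduce the first to the second.

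**Theorem 1.1.** *Let $C=\mathrm{RS}[\mathbb F,D,k]$, where $\mathbb F$ is any finite field, $q=|\mathbb F|$, $|D|=n$ and $\rho=k/n$. Let $0<\delta<1-\rho$ and $P\ge n$, and put*
$$\eta:=1-\rho-\delta,\qquad s:=1+\lceil 2\eta^{-1}\ln(2P)\rceil .$$
*Assume that $s<\eta n$ and that $\varepsilon_{\rm ca}(C,\delta')\le P/q$ for every $\delta'\le\delta+s/n$.*

1. *With no condition on $q$,*
$$\varepsilon_{\rm mca}(C,\delta)\le\frac{4nP^3}{\eta q}.$$
2. *Let $L$ be the maximum list size of $C$ at radius $\delta$. If $q\ge 3nL^2P/\eta$, then $L\le 2P$ and*
$$\varepsilon_{\rm mca}(C,\delta)\le\frac{2L^2}{\eta^2}\cdot\frac Pq .$$

At a fixed gap $\eta$ and with $P$ polynomial in $n$, the price in radius is $O(\log n)$ coordinates. If lists are also bounded, clause (2) loses only a constant factor in the error.

**Corollary 1.2** (equality of asymptotic thresholds)**.** *Consider any sequence of Reed–Solomon codes with $n\to\infty$ and rates tending to $\rho\in(0,1)$. For $\star\in\{\mathrm{ca},\mathrm{mca}\}$, let $\delta_\star$ be the supremum of the $\delta<1-\rho$ for which $\max_{\delta'\le\delta}q\,\varepsilon_\star(C,\delta')\le n^{O(1)}$. Then $\delta_{\rm ca}=\delta_{\rm mca}$. The same holds with $2^{o(n)}$ in place of $n^{O(1)}$.*

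The half-distance comparison holds for every linear code. Theorem 1.1 does not, even for MDS codes with bounded lists. For $q=p^f$ with $p$ prime, put $q_*:=2^{f\lfloor\log_2p\rfloor}$. Then $q_*=q$ in characteristic two, $q_*>q/2$ for prime fields, and $q_*\ge\sqrt q$ always.

**Theorem 1.3.** *Let $0<\rho<1$ and $0<\theta<(\sqrt\rho-\rho)/2$. There is a constant $K$ such that, for every sufficiently large $n$ and every finite field with $q\ge n$, some linear code $C\subseteq\mathbb F^n$ of dimension $\lceil\rho n\rceil$ has the following properties.*

1. *Its minimum distance is at least $(1-\rho-\theta)n$, and it is MDS if $q\ge3^n$.*
2. *For every $\delta\le1-\rho-\theta$, its list size is at most $K$ and $\varepsilon_{\rm ca}(C,\delta)\le Kn/q$.*
3. *For every $\delta\ge1-\sqrt\rho+\theta$,*
$$q\,\varepsilon_{\rm mca}(C,\delta)\ge\sigma_C(\delta)\ge\min\big(q_*,\ n^{\sqrt{\log_2n}}\big).$$

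The strongest earlier MCA theorems for Reed–Solomon codes on arbitrary domains work inside an interpolation proof. The Johnson-radius theorem of [BCIKS20] was upgraded in this way in [Hab25, BCGM25]. Jeronimo [Jer26], building on [BCPZZ26], proves MCA error $n^{O_\eta(1)}/q$ up to capacity over prime fields. In small characteristic, polynomial bounds can fail at a fixed gap from capacity [BCHKS25]; see [CWYZ26, §1.2] for recent work on both sides. Theorem 1.1 does not depend on how the CA bound was obtained, and it holds in every characteristic.

The closest general reduction known to us passes through list decoding. CA bounds Reed–Solomon lists [CS25, BCHKS25], and list decodability at radius $\delta$ gives MCA at radius about $1-\sqrt{1-\delta}$ [GCXK25]. That route never passes the Johnson radius. Theorem 1.1 removes its square root for Reed–Solomon codes. Theorem 1.3 shows that general codes remain confined to the Johnson radius even if both list decodability and CA are assumed up to capacity.

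The idea of Theorem 1.1 is to turn a close pair into a far one. Shortening at a coordinate destroys every explanation of the pair that is wrong there, and keeps every witness that is right there. Section 3 finds a few coordinates that destroy all explanations while keeping many witnesses. Section 4 carries the shortened pair back to the original code, and Section 5 combines the two steps. Section 6 removes the loss in radius when the hypothesis is available in neighbouring dimensions. Section 7 proves Theorem 1.3.

## 2. Definitions

We follow [ABF26, Cho26a], with integer agreements in place of radii. Let $C\subseteq\mathbb F^D$ be linear, with $|D|=n$. Write $\operatorname{agr}(u,C)$ for the largest number of coordinates on which $u$ agrees with a codeword. Write $L(C,a)$ for the largest number of codewords that each agree with one word on at least $a$ coordinates.

A pair $(f_1,f_2)$ is *explained on* $S$ if $f_1|_S,f_2|_S\in C|_S$. Fix an agreement $a$. The pair is *far* if it is explained on no set of size at least $a$. A *witness* for $\gamma\in\mathbb F$ is a pair $(c,S)$ with $c\in C$, $|S|\ge a$ and $f_1+\gamma f_2=c$ on $S$. It *fails* if $(f_1,f_2)$ is not explained on $S$. By linearity, a failing witness satisfies
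$$f_2|_S\notin C|_S\qquad\text{and}\qquad(f_1+\gamma_0f_2)|_S\notin C|_S\quad\text{for all }\gamma_0\ne\gamma. \tag{1}$$

A slope is *CA-bad* if it has a witness and the pair is far. It is *MCA-bad* if it has a failing witness. Let $B_{\rm ca}(C,a)$ and $B_{\rm mca}(C,a)$ be the largest numbers of such slopes over all pairs, and for $0\le\delta<1$ put
$$\varepsilon_\star(C,\delta):=B_\star\big(C,\lceil(1-\delta)n\rceil\big)/q .$$
Then $\varepsilon_{\rm ca}\le\varepsilon_{\rm mca}$, and $\varepsilon_{\rm mca}$ is nondecreasing in $\delta$. The *sparse layer* $\sigma_C(\delta)$ is the largest number of MCA-bad slopes at radius $\delta$ of a pair supported on at most $\delta n$ coordinates.

We will use the standard tangent count.

**Lemma 2.1.** *Fix $(f_1,f_2)$ and $p_1,p_2\in C$. At most $n$ slopes $\gamma$ have a failing witness whose codeword is $p_1+\gamma p_2$.*

*Proof.* The witness set contains a coordinate $x$ with $(f_1,f_2)(x)\ne(p_1,p_2)(x)$. The equation $(f_1-p_1)(x)+\gamma(f_2-p_2)(x)=0$ then determines $\gamma$. □

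In Sections 4–6 we write $C_j:=\mathrm{RS}[\mathbb F,D,j]$ for the code of polynomials of degree less than $j$.

## 3. The combinatorial side

In the next lemma the $S_i$ will be witness sets, and $\mathcal G$ will be the agreement sets that must be destroyed. Pinning coordinates to thin out a list is familiar from the pruning argument of [KRSW18]. Here we must empty one family while preserving another. We track *pairs* of members of $\mathcal G$, because a pair shares fewer than $k$ points while a witness has more than $k$.

**Lemma 3.1** (escape lemma)**.** *Let $|D|=n$, $1\le k<a\le n$, $1\le\tau\le n$ and $L,P\ge1$. Let $s\ge1$ be an integer with $(a/k)^{s-1}\ge L^2$. Let $\mathcal G$ be a family of at most $L$ subsets of $D$, any two of which share fewer than $k$ points. Let $S_1,\dots,S_N\subseteq D$ satisfy $|S_i|\ge a$, and $|S_i\setminus G|\ge\tau$ for all $G\in\mathcal G$.*

*Suppose that every set of at most $s$ points that lies in no member of $\mathcal G$ lies in at most $P$ of the $S_i$. Then*
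$$N\le\frac{n^2L^2P}{\tau(a-k)}.$$

*Proof.* For $R\subseteq D$, let $N(R)$ count the $S_i$ containing $R$, and let $\ell(R)$ count the members of $\mathcal G$ containing $R$. Put $M:=nP/\tau$ and $\kappa:=nM/(a-k)$. First,
$$N(R)\le M\qquad\text{if }|R|\le s-1\text{ and }\ell(R)\le1. \tag{2}$$
For $\ell(R)=0$ this follows from the hypothesis. If $G$ is the only member containing $R$, then $\tau N(R)\le\sum_{x\notin G}N(R\cup\{x\})\le nP$.

Suppose that $N>\kappa L^2$. Then $\ell(\emptyset)\ge2$ by (2). For sets with $\ell(R)\ge2$ define
$$\Delta(R):=N(R)\Big/\binom{\ell(R)}2-\kappa .$$
Always $\Delta(R)\le N$, and $\Delta(\emptyset)>2N/L^2-\kappa>N/L^2$.

Let $\ell(R)\ge2$, $\Delta(R)>0$ and $i:=|R|\le s-2$. Note that $i<k$. Let $\Delta'$ be the maximum of $0$ and the values $\Delta(R\cup\{x\})$, over those $x\notin R$ with $\ell(R\cup\{x\})\ge2$. Two members of $\mathcal G$ containing $R$ share fewer than $k-i$ further points, so
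$$\sum_{x\notin R}\binom{\ell(R\cup\{x\})}2\le(k-i)\binom{\ell(R)}2 .$$
Using (2) for the points with $\ell(R\cup\{x\})\le1$, we get
$$(a-i)N(R)\le\sum_{x\notin R}N(R\cup\{x\})\le nM+(\kappa+\Delta')(k-i)\binom{\ell(R)}2 .$$
Divide by $\binom{\ell(R)}2\ge1$ and substitute $nM=(a-k)\kappa$. The terms in $\kappa$ cancel, leaving $(a-i)\Delta(R)\le(k-i)\Delta'$.

Hence some point can be added to $R$ so that $\Delta$ grows by a factor of at least $a/k$. After $s-1$ steps from $\emptyset$ we have $\Delta(R)>(a/k)^{s-1}N/L^2\ge N$, a contradiction. □

## 4. The algebraic side

The first lemma is the deep-point conversion of [CS25, BCHKS25]; see also [Cho26a, Thm. 3.2]. We include the proof to show exactly which hypothesis it uses.

**Lemma 4.1** (deep-point conversion)**.** *Let $1\le j<b\le n$, $P\ge1$ and $q\ge n+2jP$. Suppose that whenever $\operatorname{agr}(f_2,C_j)\le j$, at most $P$ slopes have $\operatorname{agr}(f_1+\gamma f_2,C_j)\ge b$. Then $L(C_{j+1},b)\le2P$.*

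*Proof.* Let distinct polynomials $p_1,\dots,p_\ell$ of degree at most $j$ each agree with a word $u$ on $b$ points. For $z\in\mathbb F\setminus D$ take $f_1=u/(X-z)$ and $f_2=-1/(X-z)$. Then $\operatorname{agr}(f_2,C_j)\le j$, since $(X-z)p+1$ is nonzero of degree at most $j$ when $\deg p<j$.

At slope $p_i(z)$ the line agrees on $b$ points with $(p_i-p_i(z))/(X-z)\in C_j$. So the $p_i(z)$ take at most $P$ values, and at least $\ell^2/P$ ordered pairs $(i,i')$ have $p_i(z)=p_{i'}(z)$. Averaging over $z$ gives
$$\frac{\ell^2}P\le\ell+\frac{j\ell^2}{q-n}\le\ell+\frac{\ell^2}{2P},$$
whence $\ell\le2P$. □

For $R\subseteq D$ put $\Lambda_R:=\prod_{x\in R}(X-x)$. For a word $u$, let $I_Ru$ be its interpolant of degree less than $|R|$ on $R$. The *shortening* of $u$ is
$$u_R:=(u-I_Ru)/\Lambda_R\in\mathbb F^{D\setminus R}.$$
It depends linearly on $u$.

**Lemma 4.2** (shortening)**.** *Let $|R|=i<k$ and $R\subseteq S\subseteq D$. Then $u$ agrees on $S$ with a polynomial of degree less than $k$ if and only if $u_R$ agrees on $S\setminus R$ with a polynomial of degree less than $k-i$.*

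*Proof.* The polynomials of degree less than $k$ that agree with $u$ on $R$ are exactly $I_Ru+\Lambda_Rp$ with $\deg p<k-i$. □

Shortening changes both the domain and the dimension. The next two lemmas restore them while keeping a far word far.

**Lemma 4.3** (restoring the domain)**.** *Let $1\le j<n$, $D'\subseteq D$ and $L(C_{j+1},b)<q$. If $g\in\mathbb F^{D'}$ agrees with every polynomial of degree less than $j$ on fewer than $b$ points, then $g$ extends to $D$ with $\operatorname{agr}(g,C_j)<b$.*

*Proof.* It suffices to add one point $x$. Consider the polynomials $p$ of degree less than $j$ having exactly $b-1$ agreements with $g$ on $D'$. Each $(X-x)p$ agrees on at least $b$ points with the word that equals $(X-x)g$ on $D'$ and zero elsewhere. So there are fewer than $q$ such $p$. Choose $g(x)$ different from all their values at $x$. □

The next lemma combines the degree-correction idea of STIR [ACFY24] with the passage from lines to affine spaces in [BCIKS20].

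**Lemma 4.4** (restoring the dimension)**.** *Let $0\le i<k<b\le n$. Assume that $L(C_k,b)<q$ and that $B_{\rm ca}(C_k,b')<q$ for all $b\le b'\le n$. If $\operatorname{agr}(g,C_{k-i})<b$, then $\operatorname{agr}(Qg,C_k)<b$ for some polynomial $Q$ of degree at most $i$.*

*Proof.* Suppose not. In the space $U:=\{Qg:\deg Q\le i\}$ choose $u^*$ minimizing $b':=\operatorname{agr}(u^*,C_k)$, so that $b'\ge b$.

For any $u\in U$, all $q$ points $u^*+\gamma u$ have agreement at least $b'$. Since $B_{\rm ca}(C_k,b')<q$, the pair $(u^*,u)$ is explained on a set $G$ of size at least $b'$. This $G$ must be the full agreement set of $u^*$ with a nearest codeword, and there are fewer than $q$ such sets.

Thus $U$ is a union of fewer than $q$ subspaces $\{u\in U:u|_G\in C_k|_G\}$. By counting, one of them is $U$. On the corresponding $G$ we have $X^lg=p_l$ with $\deg p_l<k$, for $0\le l\le i$. Each $Xp_l-p_{l+1}$ has degree at most $k$ and more than $k$ roots, so it is zero. Hence $p_i=X^ip_0$ and $\deg p_0<k-i$. This contradicts $\operatorname{agr}(g,C_{k-i})<b$. □

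## 5. Proof of Theorem 1.1

Put $a:=\lceil(1-\delta)n\rceil$. Then $a-k\ge\eta n>s$, and the hypothesis gives
$$B_{\rm ca}(C,b)\le P\qquad(a-s\le b\le n). \tag{3}$$
We may assume $q\ge3nP$, since otherwise clause (1) is trivial and clause (2) does not apply. A pair with $\operatorname{agr}(f_2,C)\le k$ is far at agreement $a-s$. So Lemma 4.1 and monotonicity of lists give
$$L(C_j,b)\le2P<q\qquad(j\le k+1,\ b\ge a-s). \tag{4}$$
In particular $L\le2P$. Moreover $\ln(a/k)\ge(a-k)/a\ge\eta$, so $(a/k)^{s-1}\ge(2P)^2\ge L^2$.

Fix a pair $(f_1,f_2)$ with $N$ MCA-bad slopes, and a failing witness $(c_\gamma,S_\gamma)$ for each. Let $h$ be either $f_2$, or $f_1+\gamma_0f_2$ for a slope $\gamma_0$ that is not MCA-bad. Let $\mathcal G$ consist of the full agreement sets, of size at least $a$, of $h$ with codewords. There are at most $L$ of them, and any two share fewer than $k$ points. By (1), no $S_\gamma$ lies in a member of $\mathcal G$.

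**Claim.** *If $|R|\le s$ and $R$ lies in no member of $\mathcal G$, then $R\subseteq S_\gamma$ for at most $P$ bad slopes.*

Suppose first that $|R|\ge k$. Let $p_1,p_2\in C$ interpolate $f_1,f_2$ on $k$ points of $R$. If $R\subseteq S_\gamma$, then $c_\gamma=p_1+\gamma p_2$. Lemma 2.1 allows at most $n\le P$ such slopes.

Now let $i:=|R|<k$ and $b:=a-i$. By Lemma 4.2 and the choice of $R$, the word $h_R$ agrees with every polynomial of degree less than $k-i$ on fewer than $b$ points. By (4) and Lemma 4.3, it extends to a word $g$ on $D$ with $\operatorname{agr}(g,C_{k-i})<b$. Extend $(f_1)_R,(f_2)_R$ to words $g_1,g_2$ on $D$, in such a way that $g$ is the same combination of $g_1,g_2$ as $h$ is of $f_1,f_2$.

By (3), (4) and Lemma 4.4, some $Q$ of degree at most $i$ has $\operatorname{agr}(Qg,C)<b$. Since $Qg$ is a linear combination of $Qg_1$ and $Qg_2$, the pair $(Qg_1,Qg_2)$ is far at agreement $b$.

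If $R\subseteq S_\gamma$, then by Lemma 4.2 the word $g_1+\gamma g_2$ agrees on $S_\gamma\setminus R$ with a polynomial of degree less than $k-i$. So $Qg_1+\gamma Qg_2$ agrees with a codeword of $C$ on at least $b$ points. Thus $\gamma$ is CA-bad for $(Qg_1,Qg_2)$ at agreement $b$, and (3) proves the claim.

For clause (1), take $h=f_2$ and apply Lemma 3.1 with $\tau=1$:
$$N\le\frac{n^2L^2P}{a-k}\le\frac{nL^2P}\eta\le\frac{4nP^3}\eta. \tag{5}$$

For clause (2), the middle bound in (5) is less than $q$. So some $\gamma_0$ is not MCA-bad, and we take $h=f_1+\gamma_0f_2$. On each $G\in\mathcal G$ the pair $(f_1,f_2)$ now agrees with a codeword pair $(p_1^G,p_2^G)$. Discard the bad slopes with $c_\gamma=p_1^G+\gamma p_2^G$ for some $G$. By Lemma 2.1 there are at most $nL$ of them.

For every remaining slope, $c_\gamma-p_1^G-\gamma p_2^G$ is a nonzero codeword vanishing on $S_\gamma\cap G$. Hence $|S_\gamma\setminus G|\ge a-k$. Lemma 3.1 with $\tau=a-k$ gives
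$$N\le nL+L^2P/\eta^2\le2L^2P/\eta^2 .\qquad\square$$

*Proof of Corollary 1.2.* Clearly $\delta_{\rm mca}\le\delta_{\rm ca}$. Let $0<\delta<\delta_1<\delta_{\rm ca}$, and let $P\ge n$ bound the CA numerators up to radius $\delta_1$, with $P=n^{O(1)}$ or $P=2^{o(n)}$ respectively. The gap $\eta$ is bounded below for large $n$, so $s=o(n)$. Thus Theorem 1.1(1) applies at $\delta$ for large $n$. Monotonicity of $\varepsilon_{\rm mca}$ covers smaller radii. □

## 6. Refining the transfer

The loss in radius comes from returning to dimension $k$. It disappears if the hypothesis is available in neighbouring dimensions. The hypothesis can then also be weakened to a proximity gap with loss.

Given $P$, say that $\mathrm{PG}(j;w,u)$ holds if, whenever $\operatorname{agr}(f_2,C_j)<j+u$, at most $P$ slopes have $\operatorname{agr}(f_1+\gamma f_2,C_j)\ge j+w$. The proximity loss is $w-u$.

**Theorem 6.1** (transfer at a fixed gap)**.** *Let $k\ge1$, $1\le u\le w\le n-k$, $P\ge n$ and $s:=1+\lceil2(n/w)\ln(2P)\rceil$. Suppose that $\mathrm{PG}(j;w,u)$ and $\mathrm{PG}(j;u,1)$ hold for all $\max(1,k-s)\le j\le k$. Then*
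$$B_{\rm mca}(C_k,k+w)\le4n^2P^3/w .$$
*In particular, this conclusion holds if $B_{\rm ca}(C_j,j+w)\le P$ for those $j$.*

*Proof.* We may assume $q\ge3nP$. By $\mathrm{PG}(j;u,1)$ and Lemma 4.1, $L(C_{j+1},j+u)\le2P<q$ for the stated $j$.

Fix a pair and failing witnesses at agreement $a=k+w$. Let $\mathcal G$ consist of the full agreement sets, of size at least $k+u$, of $f_2$ with words of $C_k$. It has at most $2P$ members, and by (1) none contains a witness set.

Let $R$ have at most $s$ points and lie in no member of $\mathcal G$. If $|R|\ge k$, it lies in at most $n$ witness sets, as in Section 5. Otherwise put $j:=k-|R|$. By Lemmas 4.2 and 4.3, $(f_2)_R$ extends to a word $g_2$ with $\operatorname{agr}(g_2,C_j)<j+u$. Extend $(f_1)_R$ arbitrarily to $g_1$. Each slope whose witness set contains $R$ has $\operatorname{agr}(g_1+\gamma g_2,C_j)\ge j+w$, so there are at most $P$ such slopes.

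Since $\ln(a/k)\ge w/n$, Lemma 3.1 applies with $L=2P$ and $\tau=1$. The last assertion is the case $u=w$. □

*Remark 6.2* (curves). Define both errors in the same way for curves $\sum_{i=0}^m\gamma^if_i$, and assume $P\ge mn$. Then Theorem 1.1(1) holds with its bound multiplied by $m$. Indeed, CA for curves includes CA for lines, so (4) and Lemma 4.4 remain available. Lemma 2.1 holds with $mn$ in place of $n$. Every failing witness has $f_i|_S\notin C|_S$ for some $1\le i\le m$. Sort the bad slopes by such an $i$, and run the proof on each class with $h=f_i$.

## 7. A barrier for general linear codes

We now prove Theorem 1.3. We plant a small subcode carrying a line with many bad slopes. We also plant several explanations of that line, whose agreement sets cover every coordinate equally often. The line then cannot be made far by corrupting coordinates without losing its witnesses as well. Finally we complete the subcode at random.

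### 7.1. Many points in a small space

Let $\Gamma:=\{0,1\}^v$. Let $A$ be the dual of the space of functions $\Gamma\to\mathbb F$ of multilinear degree at most $h$. Evaluation at $x\in\Gamma$ is a vector $[x]\in A$, which we call an *atom*. Any $h+1$ distinct atoms are independent, because a product of at most $h$ factors $x_i$ or $1-x_i$ separates one from the others.

**Lemma 7.1** (random flats)**.** *Fix $\alpha\in(0,1)$, an integer $j\ge2$ and $\xi>0$. For all large $v$ there is $h=O(\sqrt v)$, with $h\ge3j$, and there are random sets $Z\subseteq W\subseteq\Gamma$, such that the following holds over every field. Put $\Phi:=\operatorname{span}\{[x]:x\in Z\}$.*

1. *For $x\ne x'$, we have $\Pr[x\notin W]\le\xi$, $\Pr[x\in Z]\ge\alpha-\xi$ and $\Pr[x,x'\in Z]\le\alpha^2+\xi$.*
2. *If a combination of at most $3j$ distinct atoms lies in $\Phi$, then every $x\in W$ with nonzero coefficient lies in $Z$.*
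3. *If $1\le i\le j$ and $\lambda\in A$ is not a combination of fewer than $i$ atoms, then $\Pr[\lambda\in\Phi]\le\alpha^i+\xi$.*

*Proof.* Fix an even integer $M\ge2j^2/\xi$, and put
$$y:=\lceil M^2\sqrt v\rceil,\qquad l:=2y+1,\qquad h:=2y+4lj(2M+1).$$
Let $m\in\mathbb Z^v$ have independent entries, each the difference of two independent uniform elements of $\{0,\dots,M-1\}$. Let $Y:=[-y,y]\cap\mathbb Z$, and form $Y_0\subseteq Y$ by keeping each element independently with probability $\alpha$. Set
$$W:=\{x:\langle m,x\rangle\in Y\},\qquad Z:=\{x:\langle m,x\rangle\in Y_0\}.$$
Chebyshev's inequality gives $\Pr[x\notin W]\le M^{-2}$. Also $\Pr[\langle m,x\rangle=\langle m,x'\rangle]\le1/M$. This proves clause (1).

If $\phi\in\mathbb Q[X]$ is integer-valued on $\mathbb Z$, then $\phi(\langle m,x\rangle)$ is given on $\Gamma$ by a multilinear polynomial with integer coefficients and degree at most $\deg\phi$. It can therefore be read in $\mathbb F$. This applies to binomial coefficients and to the Lagrange basis of an interval of integers.

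For clause (2), let $x\in W\setminus Z$ be one of the atoms. Take the Lagrange polynomial of $Y$ at $\langle m,x\rangle$, composed with $\langle m,\cdot\rangle$. Multiply it by fewer than $3j$ factors separating $x$ from the other atoms. The product vanishes on $Z$, so the combination annihilates it. Hence the coefficient of $[x]$ is zero.

For clause (3), let $\chi_{I,b}$ be the indicator of $x_I=b$, and put $\Sigma(I):=\{b:\lambda(\chi_{I,b})\ne0\}$. If $I\subseteq I'$, every element of $\Sigma(I)$ extends to an element of $\Sigma(I')$. Start from $I=\emptyset$. While $|\Sigma(I)|<i$ and it is possible to increase $|\Sigma(I)|$ by adding at most $4l$ indices, do so. The process ends with $|I|\le4lj$, in one of two cases.

*Case 1: $|\Sigma(I)|\ge i$.* Condition on the entries of $m$ outside $I$, and put $\ell(x):=\sum_{r\notin I}m_rx_r$. Let $(\phi_z)$ be the Lagrange basis of the integers with $|z|\le y+M|I|$. The products $\chi_{I,b}\,\phi_z(\ell)$ have degree at most $h$, and $\sum_z\phi_z=1$. So for each of $i$ fixed elements $b\in\Sigma(I)$ we can choose $z_b$ with $\lambda(\chi_{I,b}\,\phi_{z_b}(\ell))\ne0$.

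If $\lambda\in\Phi$, this function is nonzero at some $x\in Z$. Since $|\ell(x)|\le y+M|I|$, that forces $x_I=b$ and $\ell(x)=z_b$. Hence all $i$ integers $z_b+\langle m_I,b\rangle$ lie in $Y_0$. Any two of them coincide with probability at most $1/M$. Thus $\Pr[\lambda\in\Phi]\le\alpha^i+j^2/M$.

*Case 2: $|\Sigma(I)|<i$, and adding at most $4l$ indices does not increase it.* For each such enlargement $I'$, the set $\Sigma(I')$ consists of exactly one extension of each $b\in\Sigma(I)$, with the same value of $\lambda$. Enlargements by one index define a point $x^b\in\Gamma$. By uniqueness, the extension of $b$ to any such $I'$ is the restriction of $x^b$. Therefore
$$\lambda_1:=\lambda-\sum_{b\in\Sigma(I)}\lambda(\chi_{I,b})\,[x^b]$$
annihilates all monomials of degree at most $4l$. By hypothesis $\lambda_1\ne0$. Among the multilinear monomials of least degree not annihilated by $\lambda_1$, let $x^U$ be the lexicographically largest. Then $4l<|U|\le h$.

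Suppose that $\lambda\in\Phi$ and that all $x^b$ lie in $W$. The function $\binom{\langle m,x\rangle+y}{l}$ vanishes on $W$, and its part of degree $l$ is $\sum_{|U''|=l}m^{U''}x^{U''}$. For an $l$-subset $U'\subseteq U$, put $R:=U\setminus U'$. Multiplying that function by $x^R$ and applying $\lambda_1$ gives
$$\sum_{|U''|=l,\ U''\cap R=\emptyset}m^{U''}\lambda_1(x^{U''\cup R})=0\qquad\text{in }\mathbb F. \tag{6}$$
In graded lexicographic order, the leading monomial of this polynomial in $m$ is $m^{U'}$.

Since $M$ is even, we can write $m=m^0+\beta$ with $\beta$ uniform on $\{0,1\}^v$ and independent of $m^0$. Fix $m^0$. We use the standard footprint argument. On the set of $\beta$ satisfying all the equations (6), any multilinear monomial containing $l$ variables from $U$ is a combination of smaller monomials. So the functions on that set are spanned by the multilinear monomials with fewer than $l$ variables from $U$. By Hoeffding's inequality the set has at most $e^{-l/2}2^v$ elements.

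Thus $\Pr[\lambda\in\Phi]\le j/M^2+e^{-l/2}\le\xi$ for large $v$. □

### 7.2. The planted subcode

Choose $\sqrt\rho-\theta/2<\alpha<g<\sqrt\rho$ with $g$ rational, and a positive integer $J$ with $gJ\in\mathbb Z$. Note that $g^2<\rho<\alpha$. Choose $j\ge2$ with $\alpha^j<\rho^3/8$, and put
$$\zeta:=\min\big(\theta/3,\ \rho(1-\alpha/g)/2\big),\qquad L_0:=\lceil(J+4)/\zeta^2\rceil .$$
Let $\xi>0$ be sufficiently small in terms of these constants.

Apply Lemma 7.1 with $v:=\min\big(\log_2q_*,\lceil(\log_2n)^{3/2}\rceil\big)$. Then $v\to\infty$ and $\dim A\le(v+1)^h=n^{o(1)}$. Multiply the elements of an $\mathbb F_p$-basis of $\mathbb F$ by $2^i$ for $0\le i<\lfloor\log_2p\rfloor$. The resulting elements have distinct subset sums, so $v$ of them define a linear form $\omega$ that is injective on $\Gamma$.

Put $\mathcal M:=A\oplus E_1\oplus\dots\oplus E_J$, where each $E_i=\mathbb F^2$. Define a linear map $\pi:\mathcal M\to\mathbb F^2$ to be the identity on each $E_i$, and $\lambda\mapsto(\lambda(1),\lambda(\omega))$ on $A$. Thus $\pi[x]=(1,\omega(x))$.

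Independently for each $t\in[n]$, sample $(Z_t,W_t,\Phi_t)$ from Lemma 7.1 and an independent uniform subset $J_t\subseteq[J]$ of size $gJ$. Then sample a uniform linear functional $\psi_t$ on $\mathcal M$ vanishing on
$$\mathcal M_t:=\Phi_t\oplus\bigoplus_{i\in J_t}E_i .$$
Write
$$\hat\mu:=(\psi_t(\mu))_{t\in[n]},\qquad T_x:=\{t:x\in Z_t\},\qquad G_i:=\{t:i\in J_t\}.$$
With probability $1-o(1)$ the following hold, and we fix such an outcome.

- **(S1)** For every $\mu$, at most $\xi n$ coordinates have $\psi_t(\mu)=0$ and $\mu\notin\mathcal M_t$.
- **(S2)** For every $\mu$, the fraction of $t$ with $\mu\in\mathcal M_t$ exceeds its expectation by at most $\xi$.
- **(S3)** For all $x\ne x'$ and all $i$, we have $|T_x|\ge(\alpha-2\xi)n$, $|T_x\cap T_{x'}|\le(\alpha^2+2\xi)n$, $\#\{t:x\notin W_t\}\le2\xi n$ and $|G_i|\ge\alpha n$.

Indeed, (S1) fails with probability at most $q^{\dim\mathcal M}2^nq^{-\xi n}$. Property (S3) follows from Hoeffding's inequality, since $v=o(n)$. For (S2), if $d$ subspaces are shattered by membership of vectors, their successive intersections decrease strictly, so $d\le\dim\mathcal M$. The Vapnik–Chervonenkis inequality [VC71] then bounds the failure probability by $4\sum_{i\le\dim\mathcal M}\binom{2n}ie^{-\xi^2n/8}=o(1)$.

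Call $\mu$ *light* if it is a multiple of an atom or lies in a single $E_i$. If $\mu$ is not light, the probability of $\mu\in\mathcal M_t$ is at most $\alpha^2+\xi$, $(\alpha+\xi)g$ or $g^2$, according as $\mu$ has zero, one or several nonzero $E_i$-components. Since $g^2+3\xi<\rho$, properties (S1) and (S2) give
$$\mu\text{ not light}\quad\Longrightarrow\quad\hat\mu\text{ has fewer than }\rho n\text{ zeros}. \tag{7}$$

Each fiber of $\pi$ contains at most $J+1$ light vectors, and the only light vector in $\ker\pi$ is $0$. Our planted subcode is
$$V:=\{\hat\mu:\mu\in\ker\pi\}.$$
Its nonzero words have fewer than $\rho n$ zeros.

Let $e\in\{0,1\}$. Call a family of words $c_\gamma$, indexed by distinct slopes, *$e$-scattered* if no $e+2$ of them are the values of a polynomial in $\gamma$ of degree at most $e$. For $e=0$ this means that the words are distinct.

**Lemma 7.2.** *There is a constant $L_1$ such that, for every $a\ge(\rho+\theta)n$:*

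1. *$L(V,a)<L_1$;*
2. *if a pair has $L_1$ witnesses at agreement $a$ whose codewords form a $1$-scattered family in $V$, then it is explained by $V$ on at least $a$ coordinates.*

*Proof.* We treat both parts together. Let $f(\gamma)$ be a word-valued polynomial of degree at most $e$. Let $\hat\mu_\gamma$, with $\mu_\gamma\in\ker\pi$, be an $e$-scattered family of size $L_1$. Assume that $\hat\mu_\gamma$ agrees with $f(\gamma)$ on a set $S_\gamma$ of size at least $a$. For $e=0$, the slopes are arbitrary labels of the words in a list.

*Step 1: few atoms.* For large $L_1$, convexity shows that $e+2$ distinct members have average intersection at least $\rho^3n/2$. So we can fix $e+1$ anchor slopes whose common set meets a $\rho^3/4$ fraction of the other $S_\gamma$ in at least $\rho^3n/4$ points. Keep only those $\gamma$.

Let $\nu_0(\gamma)$, of degree at most $e$, interpolate $\mu_\gamma$ at the anchors. On their common set $f=\hat\nu_0$. Thus the encoding of $\mu_\gamma-\nu_0(\gamma)$ has more than $(\alpha^j+3\xi)n$ zeros. By (S1), (S2) and Lemma 7.1(3), its $A$-component is a combination of fewer than $j$ atoms.

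*Step 2: a regular subfamily.* By pigeonhole and the sunflower lemma, pass to a subfamily in which these atom sets have a common kernel and disjoint petals of equal size, possibly empty. Call the coefficients of the kernel atoms, together with the $E_i$-components, the *shared components* of $\mu_\gamma-\nu_0(\gamma)$. There are fewer than $j+J$ of them.

By Ramsey's theorem, pass to a further subfamily on which the divided difference of order $e+1$ of each shared component is always zero or never zero. If $L_1$ is large enough, we can keep exactly $L_0$ slopes. Components of the first kind are polynomials of degree at most $e$, and we absorb them into $\nu_0$. This gives
$$\mu_\gamma=\nu(\gamma)+\mu'_\gamma,\qquad\deg\nu\le e,$$
where $\mu'_\gamma$ involves only the petal of $\gamma$ and the shared components of the second kind.

For a set $\mathcal Q$ of $e+2$ remaining slopes, let $\Delta_{\mathcal Q}$ be the divided difference of the $\mu_\gamma$ over $\mathcal Q$. It involves at most $3j$ atoms. It is nonzero on every shared component of the second kind, and on every petal atom of a member of $\mathcal Q$.

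*Step 3: recovering $f$.* Discard the coordinates that are exceptional in (S1) for some $\Delta_{\mathcal Q}$, and those where an atom of the sunflower lies outside $W_t$. Let $H$ be the set of remaining coordinates lying in at least $e+2$ of the $S_\gamma$. Then
$$\frac1{L_0}\sum_\gamma|S_\gamma\cap H|\ \ge\ a-\frac{2n}{L_0}-(L_0^3+2jL_0)\xi n\ \ge\ a-\zeta n. \tag{8}$$

Let $t\in S_\gamma\cap H$, and choose $\mathcal Q\ni\gamma$ all of whose sets contain $t$. Since $f$ has degree at most $e$, we have $\psi_t(\Delta_{\mathcal Q})=0$, and so $\Delta_{\mathcal Q}\in\mathcal M_t$. By Lemma 7.1(2), the petal of $\gamma$ and the kernel atoms of the second kind lie in $Z_t$. The $E_i$ of the second kind lie in $\mathcal M_t$ as well. Hence $\psi_t(\mu'_\gamma)=0$.

For each $t\in H$ this holds for at least $e+2$ slopes. Therefore
$$f=\hat\nu\quad\text{on }H,\text{ as polynomials in }\gamma. \tag{9}$$

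*Step 4: the case $e=0$.* The vectors $\mu_\gamma-\nu$ are distinct and lie in one fiber of $\pi$. Their encodings vanish on $S_\gamma\cap H$. By (7) and (8),
$$a-\zeta n\le\rho n+(J+1)n/L_0\le(\rho+\zeta)n .$$
This contradicts $a\ge(\rho+\theta)n$, and proves clause (1).

*Step 5: the case $e=1$.* If the petals were empty, Step 3 would give $\mu'_\gamma\in\mathcal M_t$ for every $\gamma$ and every $t\in H$. Then $\hat\Delta_{\mathcal Q}\in V$, which is nonzero by scatteredness, would have at least $|H|\ge\rho n$ zeros. That is impossible.

So we can choose an atom $x_\gamma$ from each petal. These atoms are distinct, and $S_\gamma\cap H\subseteq T_{x_\gamma}$. Let $F(t)$ be the fraction of the $T_{x_\gamma}$ containing $t$. By (S3),
$$\frac1n\sum_t(F(t)-\alpha)^2\le\frac1{L_0}+6\xi\le\zeta^2 .$$
Cauchy–Schwarz and (8) give $a-\zeta n\le\sum_{t\in H}F(t)\le\alpha|H|+\zeta n$. By the choice of $\zeta$, this implies $|H|\ge a/g$.

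Every coordinate lies in exactly $gJ$ of the sets $G_i$. So some $i$ has $|G_i\cap H|\ge g|H|\ge a$. From each coefficient of $\nu$, subtract the vector of $E_i$ with the same image under $\pi$. The results lie in $\ker\pi$, and their encodings are unchanged on $G_i$. By (9) they explain the pair on $G_i\cap H$. □

### 7.3. Random completion

Put $k:=\lceil\rho n\rceil$. Let $\Omega$ be a uniform $(k-\dim V)\times n$ matrix, and define
$$C:=\{c+z\Omega:\ c\in V,\ z\in\mathbb F^{k-\dim V}\}.$$
A union bound shows that, with probability $1-o(1)$,
$$\hat\mu+z\Omega\text{ has fewer than }(\rho+\xi)n\text{ zeros for all }\mu\in\mathcal M,\ z\ne0. \tag{10}$$
Indeed, the failure probability is at most $q^{k+o(n)}2^nq^{-(\rho+\xi)n}$. So $C$ has dimension $k$ and the required distance.

The code $V$ restricts injectively to every set of $k$ coordinates. Each such set therefore fails to be an information set of $C$ with probability at most $1/(q-1)$. If $q\ge3^n$, it follows that $C$ is MDS with probability $1-o(1)$.

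The next lemma is a version, modulo $V$, of the line-decodability of random linear codes due to Goyal and Guruswami [GG25].

**Lemma 7.3.** *There is a constant $K_1$ such that the following holds with probability $1-o(1)$. For any pair, every family of witnesses $(c_\gamma+z_\gamma\Omega,S_\gamma)$, with $c_\gamma\in V$, distinct slopes and $|S_\gamma|\ge(\rho+\theta)n$, splits into at most $K_1$ classes on which $z_\gamma$ is an affine function of $\gamma$.*

*Proof.* Define the rank of a family as the dimension of the span of its vectors $(1,\gamma,z_\gamma)$. Let $r_t$ be the rank of the members with $t\in S_\gamma$. Put $u_0:=\lceil3/\theta\rceil$ and $L_2:=\lceil2(u_0+2)/\theta\rceil$. We claim that with probability $1-o(1)$, every family of at most $L_2$ witnesses, of rank $u+2\ge2$, satisfies
$$\sum_t\max(r_t-2,0)\le uk+\theta n/4. \tag{11}$$

After subtracting a codeword pair, we may assume that two of the $z_\gamma$ vanish. The $z_\gamma$ then form a matrix of rank $u$. So there are at most $q^{uk+o(n)}$ choices of the data $(\gamma,c_\gamma,z_\gamma,S_\gamma)$.

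Fix such data. Every relation $\sum d_\gamma(1,\gamma)=0$ among the slopes with $t\in S_\gamma$ forces
$$\Big(\sum d_\gamma z_\gamma\Big)\Omega_t=-\sum d_\gamma c_\gamma(t),$$
where $\Omega_t$ is column $t$. This imposes $\max(r_t-2,0)$ independent affine conditions on that column. The columns are independent, so a union bound proves (11).

Now let $a:=(\rho+\theta)n$, so that $a\ge k+0.9\theta n$ for large $n$. For $u+2$ independent witnesses, the left side of (11) is at least $ua-2n$. This violates (11) at $u=u_0$. So every family has rank less than $u_0+2$.

Next take a family of rank $u+2\ge3$. Suppose it contains $L_2$ members of which every $u+2$ are independent. At least $a-(u+1)n/L_2\ge k+0.4\theta n$ coordinates lie in $u+2$ or more of their sets. For this subfamily, each such coordinate contributes $u$ to (11), a contradiction.

Hence, starting from a basis, a maximal subfamily with this independence property has fewer than $L_2$ members. Every witness lies in the span of $u+1$ of them. So the family splits into at most $2^{L_2}$ families of smaller rank. Iterating gives at most $K_1:=2^{L_2u_0}$ classes of rank at most two, and on these $z_\gamma$ is affine. □

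*Proof of Theorem 1.3.* Fix $\Omega$ with all the properties above. Clause (1) has been proved.

For clause (2), let $a\ge(\rho+\theta)n$. A list around a word $u$ meets at most $K_1$ cosets of $V$. Otherwise take words from $K_1+1$ cosets, and use each as the witness for $K_1+1$ slopes of the pair $(u,0)$, all slopes being distinct. Each word occurs twice in some class of Lemma 7.3, which makes $z_\gamma$ constant on that class. This would require $K_1+1$ classes. Lemma 7.2(1) now gives $L(C,a)\le K_1L_1$.

Next take a far pair, choose a witness for each CA-bad slope, and consider one class. Subtracting a codeword pair puts its witness codewords in $V$ and leaves the pair far. By Lemma 7.2(2), a maximal $1$-scattered subfamily has fewer than $L_1$ members. So the class lies on at most $L_1^2$ lines of codewords. Lemma 2.1 gives $B_{\rm ca}(C,a)\le K_1L_1^2n$.

For clause (3), let $b_1,b_2$ be the standard basis of $E_1$. The pair $(\hat b_1,\hat b_2)$ vanishes on $G_1$, so it is sparse at the stated radii. For $x\in\Gamma$ we have $b_1+\omega(x)b_2-[x]\in\ker\pi$. Its encoding is a witness for the slope $\omega(x)$ on $T_x$, and
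$$|T_x|\ge(\alpha-2\xi)n\ge\max(\sqrt\rho-\theta,\ \rho+\xi)\,n .$$

Suppose that $\hat b_2$ agreed with a codeword on $T_x$. By (10) that codeword lies in $V$. So some $\mu$ with $\pi(\mu)=(0,1)$ has $\hat\mu=0$ on $T_x$. The encoding of $\mu+[x]$ vanishes there too, so both vectors are light by (7). But a light vector with image $(0,1)$ is a nonzero element of some $E_i$, and then $\mu+[x]$ is not light.

Hence every one of these witnesses fails. Since $\omega$ is injective, $\sigma_C(\delta)\ge2^v\ge\min(q_*,n^{\sqrt{\log_2n}})$. □

## 8. What remains

Theorem 1.1 compares the two errors but gives no new bound on the plain one. It therefore does not determine the Proximity Prize threshold, and at a fixed target such as $2^{-128}$ its polynomial loss matters. The theorem also needs $s$ extra coordinates of radius, which Theorem 6.1 avoids only by using neighbouring dimensions.

**Problem 8.1.** Is $B_{\rm mca}(C,a)\le n^{O(1)}B_{\rm ca}(C,a)$ for every Reed–Solomon code $C$ and every agreement $a>k$?

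By Theorem 1.3, a positive answer must use more than the MDS property and bounded list size.

## References

[ABF26] G. Arnon, D. Boneh, and G. Fenzi. Open problems in list decoding and correlated agreement. IACR ePrint 2026/680.

[ACFY24] G. Arnon, A. Chiesa, G. Fenzi, and E. Yogev. STIR: Reed–Solomon proximity testing with fewer queries. In *CRYPTO*, 2024.

[ACFY25] G. Arnon, A. Chiesa, G. Fenzi, and E. Yogev. WHIR: Reed–Solomon proximity testing with super-fast verification. In *EUROCRYPT*, 2025.

[BCGM25] S. Bordage, A. Chiesa, Z. Guan, and I. Manzur. All polynomial generators preserve distance with mutual correlated agreement. IACR ePrint 2025/2051; *CCC*, 2026.

[BCHKS25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, and S. Saraf. On proximity gaps for Reed–Solomon codes. IACR ePrint 2025/2055.

[BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, and S. Saraf. Proximity gaps for Reed–Solomon codes. In *FOCS*, 2020; IACR ePrint 2020/654.

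[BCPZZ26] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.

[Cho26a] P. Chojecki. A pincer, sparse, and certificate picture for the mutual correlated agreement threshold. Manuscript, July 2026.

[CS25] E. Crites and A. Stewart. On Reed–Solomon proximity gaps conjectures. IACR ePrint 2025/2046.

[CWYZ26] A. Chiesa, G. Weissenberg, E. Yogev, and K. Z. Zheng. Affine combiners for Reed–Solomon proximity gaps. arXiv:2611.15128.

[GCXK25] Y. Gao, D. Cai, Y. Xu, and H. Kan. From list-decodability to proximity gaps. IACR ePrint 2025/870.

[GG25] R. Goyal and V. Guruswami. Optimal proximity gaps for subspace-design codes and (random) Reed–Solomon codes. ECCC TR25-166.

[Hab25] U. Haböck. A note on mutual correlated agreement for Reed–Solomon codes. IACR ePrint 2025/2110.

[Jer26] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.

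[KRSW18] S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters. Improved decoding of folded Reed–Solomon and multiplicity codes. In *FOCS*, 2018.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16 (1971), 264–280.

*Note on Lemma 4.2.* Shortening is classical. It was applied to MCA earlier, to bound the number of bad slopes beyond the Johnson radius, in P. Chojecki, Shortening bounds for Reed–Solomon MCA, IACR ePrint 2026/1463. See also S. Jo, Reed–Solomon mutual correlated agreement beyond the Johnson radius, IACR ePrint 2026/1432.
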